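# One set of weights for the Z-estimation system: nonparametric efficiency over every Donsker class under known designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular theory of Z-estimation verifies conditions once, for complete data, and reuses them for incomplete data. Efficiency has not been reusable in this way, because the optimal calibration variables change with the parameter. This article constructs one vector of weights that serves all parameters.

We assume i.i.d. complete data, a known observation mechanism, and a probability of complete observation bounded away from zero. The mechanism may be any that acts independently and identically on the units. It may also be a dependent two-phase design with finitely many measurement patterns, convergent inclusion probabilities and a Bernstein-type bound. For every distribution $P$ and every pointwise separable $P$-Donsker class with bounded means, the weighted empirical process converges to the Gaussian process that is optimal in the nonparametric model. No smoothness and no central limit theorem for the design are assumed. Z-estimators satisfying the usual complete-data conditions inherit this efficiency, which is pointwise in $P$, and one set of replicate weights estimates their distributions.

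The result cannot be obtained by uniformly approximating the oracle augmented estimator. We give a nonmonotone design and a VC class over which that estimator is not even uniformly consistent.

## 1. Introduction

Asymptotic studies of related estimators repeat much of their work. Hu (2024) proposed a Z-estimation system to avoid this. Five conditions on a complete-data estimating function are checked once. They then give limit theorems under random sampling, two-phase sampling and calibration, for finite- or infinite-dimensional parameters, whether or not the working model is correct. Hu notes that the resulting estimators may be inefficient, and asks whether calibration can also bring other correlated data into the system.

Consider a cohort with stored blood specimens. Outcomes and inexpensive covariates are known for everyone. Some subjects receive a full panel of assays, others receive partial panels, and the rest receive none. Selection is stratified or balanced, so it is dependent across subjects. Later investigators fit different models, and some want confidence bands for risk curves. Can the data be released with one column of weights that makes all these analyses efficient? We show that asymptotically they can, without conditions on the regression of expensive variables on inexpensive ones.

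Robins, Rotnitzky and Zhao (1994) characterized efficient influence functions for missing data. It is well known that, with known selection probabilities, a consistent estimate of the optimal augmentation suffices for a single parameter. Breslow et al. (2009) and Lumley, Shaw and Dai (2011) connect this theory with the calibration of Deville and Särndal (1992), using calibration variables tailored to the parameter. Qiu et al. (2026) give recent efficient estimators for specified targets.

Breslow and Wellner (2007) and Saegusa and Wellner (2013) treat general Donsker classes under stratified sampling, with at most a fixed set of calibration variables. Han and Wellner (2021) study general designs, taking finite-dimensional convergence as a hypothesis of their Donsker theorem. Efficiency under dependent designs is studied by Armstrong (2022), Bai et al. (2023), and Chiba and Morikawa (2026).

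The use of growing sets of constraints goes back at least to Chamberlain (1987) and Bickel, Ritov and Wellner (1991); see also Portier and Segers (2019). The closest predecessors of our weights are those of Hirano, Imbens and Ridder (2003) and Chan, Yam and Zhang (2016). Their weights do not use the outcome and do not require known selection probabilities. Their efficiency theorems concern finitely many means, under independent selection and smoothness conditions.

The weights below are an ordinary regression adjustment. Our contribution is the scope in which they are proved to work:

1. They are efficient over every Donsker class, with no entropy or smoothness condition, including under nonmonotone missingness.
2. They remove the dependence of the design from the limit. Stratified, pivotal and fast cube designs have the same limit, and the same replicate weights, as independent sampling with the same probabilities.
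3. They succeed even when the efficient influence functions do not form a Glivenko–Cantelli class.

Section 2 gives notation and cited tools. Section 3 states the assumptions and proves the main results. Section 4 treats the additive hazards model, and Section 5 discusses limitations.

## 2. A Z-estimation System

### 2.1. Parameter as a functional

Let $X\sim P$ be the complete data of a unit, including auxiliary variables. As in Hu (2024), the parameter $\alpha_0=\alpha(P)$ lies in a subset $\mathbb L_0$ of a Banach space and solves
$$
P\psi_{\alpha,h}=0\quad\text{for all }h\in H .
$$
A working model may motivate $\psi$, but it does not restrict $P$. The relevant efficiency bound is therefore that of the nonparametric model.

### 2.2. Notation and cited tools

Write $\mathbb P_N$ for the average over $N$ units and $\|\cdot\|_{\mathcal F}$ for the supremum over a class. The Euclidean norm is $|\cdot|$ and the subgaussian norm is $\|\cdot\|_{\psi_2}$.

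All classes are assumed pointwise separable. That is, each member is the limit of a sequence from a fixed countable subclass, pointwise and in $L_1(P)$, and also in $L_2(P)$ for Donsker classes. With $g_i$ independent standard normal variables, put
$$
\Gamma_N(\mathcal F)=E\sup_{f\in\mathcal F}\Big|N^{-1/2}\sum_i g_if(X_i)\Big|,\qquad
\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{P,2}<\delta\}.
$$
We abbreviate van der Vaart and Wellner (1996) as VW and use the following facts.

**(T)** If $T\subset\mathbb R^N$ is countable and $\|Y_s-Y_t\|_{\psi_2}\le|s-t|$ on $T$, then $E\sup_{s,t}|Y_s-Y_t|\le CE\sup_t g^Tt$ for a universal $C$. This is the comparison theorem of Talagrand (1987).

**(M)** We always have $E\|\sqrt N(\mathbb P_N-P)\|_{\mathcal F}\le\sqrt{2\pi}\,\Gamma_N(\mathcal F)$. If $\mathcal F$ is Glivenko–Cantelli with integrable envelope, then $\Gamma_N(\mathcal F)=o(\sqrt N)$. If $\mathcal F$ is Donsker and $\|P\|_{\mathcal F}<\infty$, then it is totally bounded in $L_2(P)$ and
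$$
\lim_{\delta\downarrow0}\limsup_N\Gamma_N(\mathcal F_\delta)=0 .
$$
These are consequences of the symmetrization and multiplier inequalities (VW, Sections 2.3, 2.4 and 2.9).

## 3. Data Structures and Assumptions

The record $O_i$ of unit $i$ takes values in a space with a countably generated $\sigma$-field. It includes an indicator $R_i$ of complete observation, and it determines $X_i$ when $R_i=1$. Write $\mathbf X=(X_1,\dots,X_N)$ and $\pi_i=\Pr(R_i=1\mid\mathbf X)$.

**A.1.** The $X_i$ are i.i.d. with law $P$.

**A.2.** There is a constant $\sigma>0$ with $\pi_i\ge\sigma$ for all $i$ and $N$.

**With independent observation**, we assume:

**A.3.** The pairs $(X_i,O_i)$ are i.i.d. with law $Q$. The conditional law of $O$ given $X$ is fixed and known.

This allows multiphase sampling, nonmonotone missingness, and censoring or measurement error with a known law.

**With dependent two-phase sampling**, let $X^0=X,X^1,\dots,X^J$ be measurable functions of $X$, each of which determines the phase I variable $V$. Unit $i$ receives a pattern $\kappa_i\in\{0,\dots,J\}$. Then $O_i=(\kappa_i,X_i^{\kappa_i})$ and $R_i=1(\kappa_i=0)$. Ordinary two-phase sampling has $J=1$ and $X^1=V$. Put
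$$
p_{ji}=\Pr(\kappa_i=j\mid\mathbf X),\qquad D_{ji}=1(\kappa_i=j)-p_{ji}.
$$

**A.4.** The design has the following properties.

(i) The law of $(\kappa_1,\dots,\kappa_N)$ given $\mathbf X$ is a known function of $\mathbf V=(V_1,\dots,V_N)$.

(ii) There are pattern probabilities $p_j(v)$ such that $N^{-1}\sum_i|p_{ji}-p_j(V_i)|\to_p0$ for each $j$.

(iii) There is $K\ge1$ such that, for all $N$, all $j\ge1$ and all $t\in\mathbb R^N$ with $\max_i|t_i|\le1/K$,
$$
E\Big[\exp\sum_it_iD_{ji}\,\Big|\,\mathbf X\Big]\le\exp\Big(K\sum_ip_{ji}t_i^2\Big).
$$

Under A.4, $Q$ denotes the law of $(X,O)$ when the pattern is drawn from $p_j(V)$. By A.2 and (ii), $p_0(V)\ge\sigma$ almost surely.

**Throughout, we assume A.1, A.2, and either A.3 or A.4.** Constants $C,c>0$ depend only on $\sigma$ and, under A.4, on $J$ and $K$.

**Lemma 3.1.** Condition A.4(iii) holds if, given $\mathbf X$, each vector $(1(\kappa_i=j))_{i\le N}$, $j\ge1$, is either

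(a) negatively associated, or

(b) the endpoint of a finite martingale in $[0,1]^N$ that starts at $(p_{ji})_{i\le N}$ and changes at most $q$ coordinates per step, with $q$ fixed.

The proof is in Appendix A. Part (a) covers stratified sampling without replacement (Joag-Dev and Proschan, 1983). Part (b) covers pivotal sampling, including its local versions. It also covers the fast cube method with a fixed number of balancing variables (Chauvet and Tillé, 2006).

### 3.1. Z-Estimators Construction

For a function $a$ of the record, define
$$
\bar a_i=E\{(1-R_i)a(O_i)\mid\mathbf X\},\qquad
u_{a,i}=(1-R_i)a(O_i)-\frac{R_i}{\pi_i}\bar a_i .
$$
The variable $u_{a,i}$ is observable because the mechanism is known, and it has mean zero given $\mathbf X$. In ordinary two-phase sampling it is the calibration residual $(1-R_i/\pi_i)a(1,V_i)$.

Fix functions $a_1,a_2,\dots$, bounded by one, whose span is dense in $L_2$ of every finite measure on the record space. The indicators of a countable generating algebra will do. Let $d=\lfloor N^{1/10}\rfloor$ and
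$$
U_i=(u_{a_1,i},\dots,u_{a_d,i})^T,\qquad
\hat B=\mathbb P_NUU^T+d^{-1}\mathrm{Id},\qquad
\xi=\sqrt N\,\mathbb P_NU .
$$
Set $\hat\gamma=\hat B^{-1}\mathbb P_NU$ if $\xi^T\hat B^{-1}\xi\le d^2$, and $\hat\gamma=0$ otherwise. The weights and the weighted empirical process are
$$
w_i=\frac{R_i}{\pi_i}(1-\hat\gamma^TU_i),\qquad
\mathbb P_N^wf=\frac1N\sum_iw_if(X_i),\qquad
\mathbb G_N^w=\sqrt N(\mathbb P_N^w-P).
\tag{3.1}
$$
The weights use only the records and the observation mechanism.

Each coordinate of $U_i$ is bounded by $1/\sigma$, and $\|\hat B^{-1}\|\le d$. Hence
$$
|U_i|\le\sqrt d/\sigma,\qquad |\hat\gamma|\le d^{3/2}/\sqrt N\le d^{-7/2}.
\tag{3.2}
$$
In particular, the weights of complete cases are positive once $d^3>1/\sigma$.

The Z-estimator is any $\hat\alpha$ satisfying
$$
\|\mathbb P_N^w\psi_{\hat\alpha}\|_H=o_p(N^{-1/2}).
\tag{3.3}
$$

### 3.2. Conditions as Components

We use Hu's five conditions, with an integrable envelope in place of her uniform bound. They concern only the complete data.

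① The class $\{\psi_{\alpha,h}:\alpha\in\mathbb L_0,h\in H\}$ is $P$-Glivenko–Cantelli with integrable envelope.

② $P\psi_{\alpha_0}=0$, and $\inf_{\|\alpha-\alpha_0\|\ge\epsilon}\|P\psi_\alpha\|_H>0$ for each $\epsilon>0$.

③ The class $\{\psi_{\alpha,h}:\|\alpha-\alpha_0\|<\delta,h\in H\}$ is $P$-Donsker for some $\delta>0$.

④ The map $\alpha\mapsto P\psi_\alpha\in\ell^\infty(H)$ has a Fréchet derivative $\dot\Psi_0$ at $\alpha_0$, continuously invertible on its range.

⑤ $\sup_hP(\psi_{\alpha,h}-\psi_{\alpha_0,h})^2\to0$ as $\alpha\to\alpha_0$.

### 3.3. Theoretical Tools and Asymptotic Results

We first record what the assumptions imply about sums. The proof is in Appendix A.

**Lemma 3.2.** Conditionally on $\mathbf X$, the following hold.

(a) If $|h_i|\le b_i$, then $\big\|\sum_i\{h_i(O_i)-Eh_i(O_i)\}\big\|_{\psi_2}\le C|b|$.

(b) $E(\sum_iu_{a,i})^2\le C\sum_iEu_{a,i}^2$.

(c) If $\|a\|_\infty\le c$, then $E\exp(\sum_iu_{a,i})\le\exp(C\sum_iEu_{a,i}^2)$.

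The next theorem shows that the weight errors remain subgaussian after calibration, with a constant that does not grow with $d$.

**Theorem 3.3 (Comparison with complete data).** Conditionally on $\mathbf X$, for every $N$ and $t\in\mathbb R^N$,
$$
\Big\|\sum_i(w_i-1)t_i\Big\|_{\psi_2}\le C|t| .
\tag{3.4}
$$
Consequently, for every class $\mathcal F$ of integrable functions,
$$
E\|\mathbb G_N^w\|_{\mathcal F}\le C\,\Gamma_N(\mathcal F).
\tag{3.5}
$$

*Proof.* Condition on $\mathbf X$ and let $|t|=1$. Put $B=E\hat B$ and $W=\sum_iU_iR_it_i/\pi_i$. Then
$$
\sum_i(w_i-1)t_i=\sum_i\Big(\frac{R_i}{\pi_i}-1\Big)t_i-\hat\gamma^T(W-EW)-\hat\gamma^TEW .
$$
By Lemma 3.2(a), the first term and each coordinate of $W-EW$ have subgaussian norm at most $C$. By (3.2), the second term has norm at most $Cd\cdot d^{-7/2}$.

For any $\beta\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$
(\beta^TEW)^2\le\sum_iE(\beta^TU_i)^2\ \sum_i\frac{t_i^2}{\pi_i}\le\frac{N\beta^TB\beta}{\sigma}.
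$$
Thus $|(NB)^{-1/2}EW|\le\sigma^{-1/2}$. It remains to show that $\zeta=(NB)^{1/2}\hat\gamma$ satisfies $\|v^T\zeta\|_{\psi_2}\le C$ for every unit vector $v$.

Let $G=\{\|\hat B-B\|\le1/(2d^2)\}$. Each entry of $\hat B-B$ has subgaussian norm at most $C/\sqrt N$, so
$$
\Pr(G^c)\le2d^2e^{-cN/d^6}\le Ce^{-cd^4}.
\tag{3.6}
$$
Since $\|B\|\le Cd$, (3.2) gives $|\zeta|\le Cd^2$ everywhere. Together with (3.6), this shows that $|\zeta|1_{G^c}$ has subgaussian norm at most $C$.

On $G$, write $B^{-1/2}\hat BB^{-1/2}=\mathrm{Id}+\Delta$, where $\|\Delta\|\le1/(2d)$. Put $\zeta_0=B^{-1/2}\xi$. Either $\zeta=0$, or
$$
\zeta=(\mathrm{Id}+\Delta)^{-1}\zeta_0
\quad\text{and}\quad
\zeta_0^T(\mathrm{Id}+\Delta)^{-1}\zeta_0\le d^2 .
$$
In the second case $|\zeta_0|\le2d$ and $|\zeta-\zeta_0|\le2$. Therefore
$$
|v^T\zeta|1_G\le2+|v^T\zeta_0|\,1\{|\zeta_0|\le2d\}.
\tag{3.7}
$$

Let $0\le s\le2d$ and $\beta=\epsilon s(NB)^{-1/2}v$. Then $\epsilon s\,v^T\zeta_0=\sum_iu_{a,i}$ with $a=\sum_l\beta_la_l$. We have
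$$
\|a\|_\infty\le\sqrt d\,|\beta|\le\frac{2\epsilon d^2}{\sqrt N}\le2\epsilon,
\qquad
\sum_iEu_{a,i}^2\le N\beta^TB\beta=\epsilon^2s^2 .
$$
For a small constant $\epsilon$, Lemma 3.2(c) and Markov's inequality give $\Pr(|v^T\zeta_0|>s)\le2e^{-cs^2}$. The last term in (3.7) never exceeds $2d$, so it is subgaussian. This proves (3.4).

Apply (T) to the vectors $(f(X_i))_{i\le N}$ together with zero, and take expectations over $\mathbf X$. This bounds $E\|\sqrt N(\mathbb P_N^w-\mathbb P_N)\|_{\mathcal F}$ by $C\Gamma_N(\mathcal F)$. Fact (M) then gives (3.5). ∎

We now identify the limit. For $\varphi\in L_2(P)$, define the score and information operators
$$
\mathcal A\varphi=E_Q\{\varphi(X)\mid O\},\qquad
\mathcal I\varphi=E_Q(\mathcal A\varphi\mid X).
$$
Under A.4 we use the version of $\mathcal A\varphi$ that equals $\varphi_j=E_P(\varphi\mid X^j)$ on pattern $j$. Then $\mathcal I\varphi=\sum_jp_j\varphi_j$.

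The operator $\mathcal I$ is self-adjoint, fixes constants, and satisfies
$$
P(\varphi\,\mathcal I\varphi)=Q(\mathcal A\varphi)^2\ge Q(R\varphi^2)\ge\sigma P\varphi^2 .
$$
It is therefore invertible on $L_2(P)$. Put
$$
Lf=\mathcal A\mathcal I^{-1}f,\qquad \tilde f=Lf-Pf .
$$
The function $\tilde f$ is the usual efficient influence function of $Pf$. The average $\mathbb P_NLf$ is the oracle augmented estimator, which requires knowledge of $P$.

Write $f_i^*=R_if(X_i)/\pi_i$, and define the regression coefficient and residuals
$$
\hat\beta(f)=\hat B^{-1}\mathbb P_N(Uf^*),\qquad e_i(f)=f_i^*-\hat\beta(f)^TU_i .
$$

**Lemma 3.4.** For every $f\in L_2(P)$,
$$
\mathbb P_N^wf=\mathbb P_NLf+o_p(N^{-1/2}),\qquad
\frac1N\sum_i\{e_i(f)-Lf(O_i)\}^2\to_p0 .
$$

*Proof.* In the notation of the preceding proof, Lemma 3.2(b) gives $E|\zeta_0|^2\le Cd$. On $G$ we have $\xi^T\hat B^{-1}\xi\le2|\zeta_0|^2$. Hence the cutoff in the definition of $\hat\gamma$ is inactive with probability tending to one, and then $\mathbb P_N^wf=N^{-1}\sum_ie_i(f)$.

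Let $\varphi=\mathcal I^{-1}f$ and $\ell=\mathcal A\varphi=Lf$. Since $\ell(O_i)=\varphi(X_i)$ on complete cases,
$$
f_i^*=\ell(O_i)-u_{\ell,i}+\eta_i,\qquad
\eta_i=\frac{R_i}{\pi_i}\big[f(X_i)-E\{\ell(O_i)\mid\mathbf X\}\big].
\tag{3.8}
$$
Under A.3, $\eta_i=0$. Under A.4, the bracket equals $\sum_j\{p_j(V_i)-p_{ji}\}\varphi_j(X_i)$. Its coefficients sum to zero, and all the $\varphi_j$ have the same conditional mean given $V$. Thus the $\eta_i$ are independent and centered given $\mathbf V$ and the patterns. By A.4(ii) and truncation of $\varphi_j$, we have $N^{-1}\sum_iE\eta_i^2\to0$. In both cases,
$$
N^{-1/2}\sum_i\eta_i\to_p0,\qquad N^{-1}\sum_iE\eta_i^2\to0 .
\tag{3.9}
$$

For random arrays put $\langle x,y\rangle=N^{-1}\sum_iE(x_iy_i\mid\mathbf X)$, with norm $\|\cdot\|_N$. The coefficient $\beta_y=B^{-1}\langle U,y\rangle$ is linear in $y$ and minimizes $\|y-\beta^TU\|_N^2+|\beta|^2/d$. From $\|\beta_y^TU\|_N^2\le\beta_y^TB\beta_y=\langle\beta_y^TU,y\rangle$ we get
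$$
\|\beta_y^TU\|_N\le\min\{\|y\|_N,\ \sqrt d\,|\langle U,y\rangle|\}.
$$
We regress each of the three terms of (3.8) on $U$.

First, $\|\beta_\eta^TU\|_N\to_p0$ by (3.9).

Second, coordinate $l$ of $\langle U,\ell\rangle$ is
$$
\frac1N\sum_iE\big[(1-R_i)a_l(O_i)\{\ell(O_i)-\varphi(X_i)\}\mid\mathbf X\big].
$$
The summands are independent and centered under A.3, and are so given $\mathbf V$ under A.4. Their second moments are at most $CP\varphi^2$. Hence $\|\beta_\ell^TU\|_N=O_p(d/\sqrt N)$.

Third, let $b=\sum_lb_la_l$ be a fixed finite combination. For large $N$, the minimizing property gives
$$
\|u_\ell-\beta_{u_\ell}^TU\|_N^2\le\|u_{\ell-b}\|_N^2+d^{-1}\sum_lb_l^2 .
$$
The expectation of $\|u_{\ell-b}\|_N^2$ is at most $C\int(\ell-b)^2d\mu$. Here $\mu$ is the law of $O$ under A.3, and the sum of the laws of $(j,X^j)$ under A.4. By density this integral can be made arbitrarily small.

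Combining the three bounds, $\bar\beta=\beta_{f^*}$ satisfies
$$
\|u_\ell+\bar\beta^TU\|_N\to_p0 .
\tag{3.10}
$$
Since $\bar\beta$ is a function of $\mathbf X$, Lemma 3.2(b) gives $N^{-1/2}\sum_i(u_{\ell,i}+\bar\beta^TU_i)\to_p0$.

It remains to replace $\bar\beta$ by $\hat\beta=\hat\beta(f)$. We have $|\bar\beta|^2\le d\|f^*\|_N^2=O_p(d)$ and
$$
\hat\beta-\bar\beta=\hat B^{-1}\big\{\mathbb P_N(Uf^*)-\langle U,f^*\rangle-(\hat B-B)\bar\beta\big\}.
$$By Lemma 3.2(a), the right side is $O_p(d^{5/2}/\sqrt N)=O_p(d^{-5/2})$. Also $|\xi|=O_p(\sqrt d)$. Therefore $\xi^T(\hat\beta-\bar\beta)\to_p0$ and $\max_i|U_i^T(\hat\beta-\bar\beta)|\to_p0$. Both conclusions now follow from (3.9), (3.10) and
$$
e_i(f)-\ell(O_i)=\eta_i-(u_{\ell,i}+\bar\beta^TU_i)-(\hat\beta-\bar\beta)^TU_i. \qquad ∎
$$

The next lemma explains why the design needs no central limit theorem of its own.

**Lemma 3.5.** Let $\varphi\in L_2(P)$ with $P\varphi=0$. Then
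$$
\sqrt N\,\mathbb P_N\mathcal A\varphi\rightsquigarrow N\big(0,Q(\mathcal A\varphi)^2\big),\qquad
\mathbb P_N(\mathcal A\varphi)^2\to_pQ(\mathcal A\varphi)^2 .
$$

*Proof.* Under A.3 this is classical, so assume A.4. For $k\in L_1(P)$,
$$
N^{-1}\sum_i1(\kappa_i=j)k(X_i)\to_pP(p_jk).
\tag{3.11}
$$
For bounded $k$ this follows from Lemma 3.2(a) and A.4(ii), and truncation gives the general case. This proves the second assertion.

Let $m(V)=E(\varphi\mid V)$. The conditional mean of $\varphi_j$ given $V$ is $m(V)$, whatever the pattern $j$. Given $\mathbf V$ and all the patterns, the variables $\mathcal A\varphi(O_i)-m(V_i)$ are therefore independent and centered.

By (3.11), their average conditional variance converges to $Q(\mathcal A\varphi-m)^2$. The expectation of their Lindeberg sum is at most
$$
\sum_jP\big[(\varphi_j-m)^2\,1\{|\varphi_j-m|>\epsilon\sqrt N\}\big],
$$
which tends to zero. Thus the conditional characteristic function of their normalized sum converges in probability to a fixed normal characteristic function.

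The remaining term $\sqrt N\,\mathbb P_Nm$ is a function of $\mathbf V$ and obeys the ordinary central limit theorem. The two limiting variances add to $Q(\mathcal A\varphi)^2$. ∎

For bounded $s$ with $Ps=0$, let $dP_{N,s}=(1+s/\sqrt N)\,dP$. An estimator is *regular* at $P$ if its normalized error under $P_{N,s}$ has a tight limit law that does not depend on $s$.

**Theorem 3.6 (Efficiency over every Donsker class).** Let $\mathcal F$ be $P$-Donsker with $\|P\|_{\mathcal F}<\infty$.

(a) $\mathbb G_N^w\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$, where $\mathbb G$ is a tight centered Gaussian process with
$$
E\,\mathbb Gf\,\mathbb Gf'=Q\tilde f\tilde f'=P\big[(f-Pf)\,\mathcal I^{-1}(f'-Pf')\big].
$$

(b) The estimator $\mathbb P_N^w$ is regular at $P$. The limit of any other regular estimator of $(Pf)_{f\in\mathcal F}$ is $\mathbb G$ plus independent noise.

*Proof.* Lemmas 3.4 and 3.5 and linearity give finite-dimensional convergence. By (3.5) and (M),
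$$
\lim_{\delta\downarrow0}\limsup_NE\|\mathbb G_N^w\|_{\mathcal F_\delta}=0 .
$$
Since $\mathcal F$ is totally bounded in $L_2(P)$, this proves (a).

The observation mechanism does not involve $P$. The likelihood ratio of the records is therefore the conditional expectation, given the records, of $\prod_i\{1+s(X_i)/\sqrt N\}$. The $X_i$ are conditionally independent given the records, under A.3 and also under A.4(i). The ratio thus equals $\prod_i\{1+\mathcal As(O_i)/\sqrt N\}$. By Lemma 3.5, its logarithm is
$$
\sqrt N\,\mathbb P_N\mathcal As-\tfrac12Q(\mathcal As)^2+o_p(1),
$$
and the experiments are locally asymptotically normal. Moreover,
$$
\sqrt N(P_{N,s}f-Pf)=P(fs)=Q(\tilde f\,\mathcal As),
$$
and $\tilde f$ lies in the closure of the scores $\mathcal As$. Le Cam's third lemma gives regularity, since tightness is retained under contiguous laws. The convolution theorem (VW, Theorem 3.11.2) gives the last assertion. ∎

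**Remark 1.** For ordinary two-phase sampling, the variance is
$$
\operatorname{Var}_Pf+P\Big[\frac{1-p_0(V)}{p_0(V)}\operatorname{Var}(f\mid V)\Big].
$$
The projection on chosen calibration variables in Hu's formula has been replaced by conditional expectation given $V$. Under A.4 the limit depends on the design only through the functions $p_j$. Balancing the design further therefore gives no first-order gain over these weights.

For inference, draw standard normal variables $g_i$ independently of the data, with mean $\bar g$, and set
$$
\mathbb G_N^\#f=N^{-1/2}\sum_i(g_i-\bar g)e_i(f).
$$
Rearranging shows that $\mathbb P_N^w+N^{-1/2}\mathbb G_N^\#$ is the weighted average with the possibly signed replicate weights
$$
w_i^\#=w_i+\frac{R_i}{\pi_i}\Big\{g_i-\bar g-U_i^T\hat B^{-1}\frac1N\sum_j(g_j-\bar g)U_j\Big\}.
$$
These weights involve neither $f$ nor joint inclusion probabilities.

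**Theorem 3.7 (Replicate weights).** For $\mathcal F$ as in Theorem 3.6, $\mathbb G_N^\#\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$, conditionally on the data, in probability.

*Proof.* Conditionally, $\mathbb G_N^\#$ is centered Gaussian, and its covariance is the empirical covariance of the residuals. By Lemmas 3.4 and 3.5, this converges to the covariance of $\mathbb G$.

Comparing the ridge coefficient with the zero vector gives
$$
\operatorname{Var}(\mathbb G_N^\#f\mid\text{data})\le\mathbb P_N(f^*)^2\le\sigma^{-2}\mathbb P_Nf^2 .
$$
The process is linear in $f$. The Sudakov–Fernique inequality therefore yields, for every class $\mathcal G$,
$$
E\|\mathbb G_N^\#\|_{\mathcal G}\le\Gamma_N(\mathcal G)/\sigma .
\tag{3.12}
$$
Take $\mathcal G=\mathcal F_\delta$, use (M), and approximate $\mathcal F$ by a finite net. ∎

**Corollary 3.8 (Z-estimators).** Suppose ①–⑤ hold and $\hat\alpha$ satisfies (3.3).

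(a) We have
$$
\dot\Psi_0\sqrt N(\hat\alpha-\alpha_0)=-\mathbb G_N^w\psi_{\alpha_0}+o_p(1)\rightsquigarrow-\mathbb G\psi_{\alpha_0}.
$$

(b) If $\hat\alpha^\#$ satisfies (3.3) with the weights $w^\#$, then the conditional law of $\sqrt N(\hat\alpha^\#-\hat\alpha)$ consistently estimates the limit law of $\sqrt N(\hat\alpha-\alpha_0)$.

(c) If, for each $s$, the equation $P_{N,s}\psi_\alpha=0$ has a solution $\alpha_{N,s}$ for all large $N$, then $\hat\alpha$ is regular and efficient for this parameter in the nonparametric model.

*Proof.* By ①, (3.5) and (M), $\sup_\alpha\|(\mathbb P_N^w-P)\psi_\alpha\|_H\to_p0$. Condition ② then gives consistency. Conditions ③ and ⑤ and the equicontinuity in Theorem 3.6 give
$$
\|\mathbb G_N^w(\psi_{\hat\alpha}-\psi_{\alpha_0})\|_H\to_p0 .
$$
With ④, the Z-theorem (VW, Theorem 3.3.1) proves (a).

The same argument, using (3.12), applies to $w^\#$. Subtracting the two expansions gives
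$$
\dot\Psi_0\sqrt N(\hat\alpha^\#-\hat\alpha)=-\mathbb G_N^\#\psi_{\alpha_0}+o_p(1),
$$
and Theorem 3.7 proves (b).

For (c), we have $P\psi_{\alpha_{N,s}}=-N^{-1/2}P(s\psi_{\alpha_{N,s}})$. The integrable envelope and ② imply $\alpha_{N,s}\to\alpha_0$. Conditions ④ and ⑤ then give
$$
\dot\Psi_0\sqrt N(\alpha_{N,s}-\alpha_0)\to-P(s\psi_{\alpha_0}).
$$
To first order, estimator and parameter are thus images of those in Theorem 3.6(b) under the same continuous linear map $-\dot\Psi_0^{-1}$, extended to the closure of its domain. Regularity and efficiency follow as in that theorem. ∎

One might try to prove Theorem 3.6 by showing that $\mathbb P_N^w$ is uniformly close to the oracle $\mathbb P_NL$. This is false in general.

**Theorem 3.9 (Failure of the oracle).** There are a distribution $P$ on a countable space, an independent design with three incomplete patterns and $\pi_i=1/10$, and a countable class $\mathcal F$ of indicators with VC dimension at most two, such that
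$$
\liminf_N\Pr\Big(\sup_{f\in\mathcal F}|\mathbb P_NLf-Pf|>N\Big)\ge\frac14 .
$$

The proof is in Appendix B. This class is Donsker, so Theorem 3.6 applies to it. An efficient estimator exists, but no efficient estimator has an asymptotically linear expansion that holds uniformly over $\mathcal F$. Indeed, the influence functions in such an expansion would have to be the $\tilde f$, and the estimator would then be inconsistent in the supremum norm.

Regularized empirical processes are known to converge in some cases where the ordinary one does not (Mendelson and Zinn, 2006; Giné and Nickl, 2008). Theorem 3.9 shows that this occurs for a VC class in a standard missing-data model.

## 4. An example

We apply the results to the additive hazards model $\lambda(t\mid Z)=\lambda(t)+Z^T\theta$ of Lin and Ying (1994), without assuming that it holds. Let $\mathsf N(t)$ and $Y(t)$ be the counting and at-risk processes on $[0,\tau]$, and put $\bar z(t)=PZY(t)/PY(t)$. Assume that $Z$ is bounded, that $PY(\tau)>0$, and that
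$$
A=P\int_0^\tau(Z-\bar z)^{\otimes2}Y\,dt
$$
is positive definite.

### Step 1: Define Parameters

Set
$$
\theta_0=A^{-1}P\int_0^\tau(Z-\bar z)\,d\mathsf N,\qquad
\Lambda_0(t)=\int_0^t\frac{d(P\mathsf N)}{PY}-\int_0^t\bar z^T\theta_0\,ds .
$$
With $dM=d\mathsf N-Y\,d\Lambda_0-YZ^T\theta_0\,dt$, we have $P\int h\,dM=0$ for every bounded deterministic $h$. Also $\varepsilon=\int_0^\tau(Z-\bar z)\,dM$ has mean zero.

### Step 2: Construct Estimators

Replace $P$ by $\mathbb P_N^w$ in these formulas to obtain $\hat z$, $\hat A$, $\hat\theta$ and $\hat\Lambda$. Direct substitution gives
$$
\hat A(\hat\theta-\theta_0)=\mathbb P_N^w\varepsilon-\mathbb P_N^w\int_0^\tau(\hat z-\bar z)\,dM,
$$
$$
\hat\Lambda(t)-\Lambda_0(t)=\mathbb P_N^w\int_0^t\frac{dM}{\mathbb P_N^wY}-\int_0^t\hat z^Tds\,(\hat\theta-\theta_0).
$$

### Step 3: Verify Conditions

Only complete-data facts are needed. The classes $\{Y(t)\}$ and $\{ZY(t)\}$ are Donsker. So is $\{\int h\,dM\}$ when $h$ ranges over functions with bounded supremum and variation norms.

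By Theorem 3.6, $\hat z\to\bar z$ and $1/\mathbb P_N^wY\to1/PY$ uniformly in probability, and $\hat A\to_pA$. The estimated functions have variation $O_p(1)$, because the weights are bounded. Asymptotic equicontinuity now gives
$$
\sqrt N(\hat\theta-\theta_0)=A^{-1}\mathbb G_N^w\varepsilon+o_p(1).
$$
Uniformly in $t$ and in bounded $z$, the normalized error of the predicted cumulative hazard $\hat\Lambda(t)+tz^T\hat\theta$ is $\mathbb G_N^w\phi_{t,z}+o_p(1)$, where
$$
\phi_{t,z}=\int_0^t\frac{dM}{PY}+\Big(tz-\int_0^t\bar z\,ds\Big)^TA^{-1}\varepsilon .
$$

### Step 4: Compute the Asymptotic Variances

Under ordinary two-phase sampling, the limiting variance of $\sqrt N(\hat\theta-\theta_0)$ is
$$
A^{-1}\Big[P\varepsilon^{\otimes2}+P\Big\{\frac{1-p_0(V)}{p_0(V)}\operatorname{Var}(\varepsilon\mid V)\Big\}\Big]A^{-1}.
$$
For any mechanism in Section 3, the prediction process converges to $\mathbb G\phi_{t,z}$. The identities of Step 2, applied to $P_{N,s}$, show that $A^{-1}\varepsilon$ and $\phi_{t,z}$ are the complete-data gradients. Both estimators are therefore nonparametrically efficient. No smoothness was imposed on the baseline hazard, the censoring law, or the law of $Z$ given $V$.

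## 5. Discussion

### 5.1. Summary

The work of an analysis separates into two parts. The designer supplies weights and replicate weights, using only the records and the observation mechanism. The analyst verifies ①–⑤ for complete data. Corollary 3.8 then supplies the efficient limit and a consistent estimate of it.

### 5.2. Limitation

Efficiency is pointwise in $P$, and it may be approached slowly. We claim no uniform efficiency over arbitrary regression functions; see Robins and Ritov (1997) for the difficulties involved. The exponent $1/10$ was chosen to shorten the proofs and is not a recommendation for finite samples. Plausible calibration variables can be placed first in the sequence $(a_l)$.

The mechanism must be known, and the probability of complete observation must stay away from zero. Designs that select whole clusters of growing size generally violate A.4(iii) and are not covered.

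The bound attained is the nonparametric one. If a smaller model is trusted, a better estimating function may exist. The results make the given estimating function efficient for the parameter it defines, but they do not find the better one.

### 5.3. Systematic

Inequality (3.5) holds for every class and every sample size. Any complete-data bound on the Gaussian complexity of a localized class therefore transfers to the same weights, up to a constant. This is the stochastic input to rate theorems such as VW, Theorem 3.2.5, including those with rates slower than $\sqrt N$. We make no efficiency claim for such problems.

## Appendix A

*Proof of Lemma 3.1.* Condition on $\mathbf X$ and fix $j$.

For (a), split $t$ into its positive and negative parts. The Cauchy–Schwarz inequality and negative association give
$$
E\exp\sum_it_iD_{ji}\le\prod_i\big(Ee^{2t_iD_{ji}}\big)^{1/2}.
$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the product is at most $\exp(2\sum_ip_{ji}t_i^2)$ when $\max_i|t_i|\le1/2$.

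For (b), we use a supermartingale of the kind introduced for iterated rounding by Bansal (2019). Let $K=4q$ and $\max_i|t_i|\le1/K$. For a state $x\in[0,1]^N$, put
$$
\Phi(x)=\sum_it_ix_i+K\sum_it_i^2x_i(1-x_i).
$$
A step $\delta$ changes $\Phi$ by
$$
F=\sum_it_i\delta_i+K\sum_it_i^2\delta_i(1-2x_i-\delta_i).
$$
Because $|1-2x_i-\delta_i|\le1$, we have $|F|\le2\sum_i|t_i\delta_i|\le1/2$. At most $q$ coordinates move, so $F^2\le4q\sum_it_i^2\delta_i^2$. Given the past,
$$
EF=-KE\sum_it_i^2\delta_i^2\le-EF^2,
$$
and hence $Ee^F\le1$. Thus $e^\Phi$ is a supermartingale. Comparing its initial and final values proves A.4(iii). ∎

*Proof of Lemma 3.2.* Under A.3 the summands are conditionally independent. Part (a) is Hoeffding's inequality and (b) is immediate. Part (c) follows from $|u_{a,i}|\le\|a\|_\infty/\sigma$ and $e^x\le1+x+x^2$.

Assume A.4. For arbitrary $t$, the coordinates with $|t_i|>1/K$ contribute at most $K\sum_it_i^2$ to $\sum_it_iD_{ji}$. Applying A.4(iii) to the remaining coordinates gives
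$$
E\exp\sum_it_iD_{ji}\le e^{K|t|^2}.
$$
Part (a) follows from this bound and the identity
$$
h_i(O_i)-Eh_i(O_i)=\sum_{j\ge1}D_{ji}\{h_i(j,X_i^j)-h_i(0,X_i)\}.
$$

In particular, $u_{a,i}=\sum_{j\ge1}D_{ji}t_{ji}$ with $t_{ji}=a(j,X_i^j)+\bar a_i/\pi_i$. These coefficients satisfy $|t_{ji}|\le\|a\|_\infty/\sigma$ and
$$
\sum_{j\ge1}p_{ji}t_{ji}^2\le\frac2\sigma\Big\{\sum_{j\ge1}p_{ji}a(j,X_i^j)^2+\frac{\bar a_i^2}{\pi_i}\Big\}=\frac2\sigma Eu_{a,i}^2 .
$$
Expanding A.4(iii) at zero gives $E(\sum_it_iD_{ji})^2\le2K\sum_ip_{ji}t_i^2$, which proves (b). Hölder's inequality over $j$ proves (c), with $c=\sigma/(JK)$. ∎

## Appendix B

*Proof of Theorem 3.9.* The construction uses the difference between the $L_2$ and $L_\infty$ spectra of averaging operators on trees; see Figà-Talamanca and Picardello (1983).

**The distribution.** Let $\mathsf G=H_1*H_2*H_3$ be the free product of three cyclic groups of order four. Measure word length using all nonidentity elements of the three factors as generators. A free product of finite groups is residually finite. For each $k\ge1$ there is therefore a finite quotient $\mathsf G_k$ into which the ball of radius $3k+3$ injects.

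The sample space is the disjoint union of the $\mathsf G_k$. Choose $V=k$ with probability proportional to $k^{-2}$, and let $X$ be uniform on $\mathsf G_V$. Independently, observe $X$ with probability $1/10$. For each $j=1,2,3$, observe only $(V,XH_j)$ with probability $3/10$. Then
$$
10\,\mathcal I\varphi(x)=\varphi(x)+\frac34\sum_{j=1}^3\sum_{h\in H_j}\varphi(xh).
\tag{B.1}
$$
Let $\mathcal F$ consist of the indicators of all balls of radius at most $k+1$ in $\mathsf G_k$, for all $k$.

**The VC dimension.** Three shattered points would lie in one ball, in some $\mathsf G_k$. Every ball that contains one of them has its center within $2k+2$ of the center of that ball. By injectivity, these points and centers lift to $\mathsf G$ with all point-to-center distances preserved.

Distance in $\mathsf G$ is half the distance in the tree whose vertices are the elements and the cosets of the three factors. Balls in a tree cannot shatter three points. Indeed, any ball containing the two points farthest from their common median also contains the third. Hence the VC dimension is at most two.

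**Large influence functions.** Define
$$
r_0=1,\qquad r_1=-\tfrac{13}{27},\qquad 18r_{n+1}+19r_n+3r_{n-1}=0\quad(n\ge1).
$$
The polynomial $18z^2+19z+3$ is positive at $-0.9$ and at $0$, and negative at $-0.5$. Both roots lie in $(-0.9,0)$, so $|r_n|\le C(0.9)^n$.

Fix $x\in\mathsf G_k$. Let $\varphi$ equal $r_n$ at distance $n\le k$ from $x$, and zero elsewhere.

Consider a point at distance $n$, with $1\le n\le k+1$. One of its three cosets contains one point at distance $n-1$ and three at distance $n$. Each of the other two contains the point itself and three points at distance $n+1$. By (B.1),
$$
40\,\mathcal I\varphi=
\begin{cases}
13r_0+27r_1=0,&n=0,\\
3r_{n-1}+19r_n+18r_{n+1}=0,&1\le n\le k-1 .
\end{cases}
$$
The function $\mathcal I\varphi$ also vanishes beyond distance $k+1$. It is constant and of size $O(0.9^k)$ on each of the spheres of radii $k$ and $k+1$.

Thus $\mathcal I\varphi$ is a linear combination of three members of $\mathcal F$, with coefficients $O(0.9^k)$. Apply $\mathcal I^{-1}$ and evaluate at $x$, where $\varphi(x)=1$. This gives
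$$
\sup_{f\in\mathcal F}|\mathcal I^{-1}f(x)|\ge c(0.9)^{-k}\qquad\text{for every }x\in\mathsf G_k .
\tag{B.2}
$$

**The oracle.** Put $T_i=(\tilde f(O_i))_{f\in\mathcal F}$. Since $Lf$ vanishes outside the block that supports $f$, the norm $\|T_i\|_{\mathcal F}$ is finite. On complete cases $Lf=\mathcal I^{-1}f$. Hence (B.2) and the law of $V$ imply
$$
\Pr(\|T_i\|_{\mathcal F}>t)\ge c/\log t\qquad\text{for large }t .
$$
The same bound, with a smaller $c$, holds for $T_i-T_i'$, where $T_i'$ is an independent copy. By Lévy's inequality for sums of independent symmetric variables,
$$
\Pr\Big(\max_{i\le N}\|T_i-T_i'\|_{\mathcal F}>2N^2\Big)\le4\Pr\Big(\Big\|\sum_iT_i\Big\|_{\mathcal F}>N^2\Big).
$$
The left side tends to one. Since $N^{-1}\sum_iT_i=\mathbb P_NL-P$, the theorem follows. ∎
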